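# The Number of Local Minima in Single Rotation Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** Hartley, Trumpf, Dai and Li proved that the geodesic and quaternion $L_2$ costs for averaging $n$ rotations have at most $\binom n3+n$ local minima. We sharpen this theorem for both costs and all sufficiently large $n$. The largest possible number of local minima lies between $cn^3/\log^3 n$ and $(1-c)\binom n3$, for an absolute constant $c>0$. Thus the leading coefficient of their bound can be lowered, but the exponent cannot.

Noise does lower the exponent. Suppose that the rotations are independent, that the logarithms of their densities are $1/\sigma$-Lipschitz, and that $(\log^2 n)/n\le\sigma\le1$. Then the expected number of local minima is $O((n/\sigma)^{3/2})$. This order is attained throughout the range by adding Laplace noise to suitably chosen rotations.

**Keywords** rotation averaging · geodesic distance · quaternion distance · local minima · smoothed analysis

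## 1 Introduction

This paper concerns the cost function

$$\mathtt R\mapsto\sum_{i=1}^n d(\mathtt R_i,\mathtt R)^2 ,\qquad \mathtt R\in \mathrm{SO}(3),$$

where $d$ is the geodesic distance $d_\angle$ or the quaternion distance $d_{\rm quat}=2\sin(d_\angle/4)$. We write $N$ for its number of local minima. Every result below holds for both distances.

**The worst case.** The rotations at distance $\pi$ from $\mathtt R_i$ form a projective plane. Theorem 3 of Hartley, Trumpf, Dai and Li [7] shows that each region cut out by these $n$ planes holds at most one local minimum, so that $N\le\binom n3+n$. That argument counts regions. It leaves open how many of them can be occupied at the same time.

**Noisy measurements.** In applications the $\mathtt R_i$ carry measurement error. One would therefore also like to know how many minima remain when the data are chosen by an adversary and then perturbed by noise of size $\sigma$.

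**Approach and prerequisites.** The cost is convex inside each region and has a concave crease along each plane. Many minima occur where these two effects cancel on average. With noise, about $n\sigma$ planes may fall on either side of a given point, so the gradient there fluctuates by about $\sqrt{n\sigma}$ in each of three directions. This suggests that a fraction $(n\sigma)^{-3/2}$ of the regions is occupied. The work lies in proving that no placement of the data does better, and that some placement does this well. We use spherical geometry and standard tools of analysis and probability.

**New results.** For sufficiently large $n$ we prove the following.

1. Every set of $n$ rotations has $N\le(1-c)\binom n3$ (theorem 1). The absolute constant $c>0$ that we obtain is small.
2. Independent rotations with $1/\sigma$-log-Lipschitz densities have $\mathbb E N\le C(n/\sigma)^{3/2}$ when $(\log^2n)/n\le\sigma\le1$ (theorem 2). They need not be identically distributed or clustered. A version for Gaussian noise loses logarithmic factors (corollary 1).
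3. For each $\sigma$ in that range, this bound is sharp up to a constant factor (theorem 3).
4. Some sets of $n$ rotations have $N\ge cn^3/\log^3n$ (corollary 2).

**Structure of the paper.** Section 2 reviews earlier work and section 3 describes the cost on the quaternion sphere. Sections 4 and 5 prove the upper bounds, and section 6 gives the construction. Two probability lemmas are proved in the appendix.

## 2 Previous Work

### 2.1 Minima of averaging costs

The closest result is Theorem 3 of [7]. We know of no earlier improvement of its count and no earlier lower bound of nearly cubic order. For data in a small ball or a convex set, the global minimum is unique [1, 7]. Minima on the circle are analysed in [4, 8]. Wilson and Bindel [15] study the different problem of multiple rotation averaging.

Minimizing the quaternion cost amounts to maximizing $\sum_i|\langle r_i,u\rangle|$ over unit vectors $u\in\mathbb R^4$. This is $L_1$ principal component analysis, for which exact algorithms also enumerate sign patterns [11].

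### 2.2 Other related research

Perturbing a worst-case input is the smoothed analysis of Spielman and Teng [13]. We take the log-Lipschitz noise model, and the reduction of Gaussian noise to it, from Dadush and Huiberts [5].

Counting critical points by a change of variables is the Kac–Rice method; see [2] for its use on empirical risks. The contribution of the cut locus to the Hessian of an expected cost appears in [9, 12]. Our construction uses stratified sampling, as does the approximation of balls by zonotopes in [3].

## 3 The Cost on the Quaternion Sphere

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if this holds in both directions. Symmetric matrices are compared as quadratic forms. Constants $c,C>0$ may change from line to line, and $n$ is always sufficiently large.

### 3.1 Gradient and Hessian

Represent $\mathtt R_i$ by a unit quaternion $r_i\in S^3$. For $s=(s_0,s')\in S^3$, put $\theta(s)=\arccos|s_0|$, which is half the rotation angle. Up to a constant factor, the cost is

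$$F(u)=\sum_{i=1}^n f\big(\theta(u^{-1}r_i)\big),\qquad f(\theta)=\theta^2/2\quad\text{or}\quad f(\theta)=1-\cos\theta ,$$

for the geodesic and quaternion distances respectively. The *plane* of $r_i$ is $\{u:\langle r_i,u\rangle=0\}$. The components of the complement of the planes, with $u$ and $-u$ identified, are the *cells*.

Let $s=\pm(\cos\theta,a\sin\theta)$, with $\theta<\pi/2$ and $a\in S^2$. The term belonging to $s$ has the following gradient and Hessian at $u=1$:

$$g(s)=-f'(\theta)\,a,\qquad H(s)=f''(\theta)\,aa^\top+f'(\theta)\cot\theta\,(I-aa^\top). \tag{1}$$

The function $g$ satisfies $|g|\le2$, is smooth up to the boundary on each hemisphere $\pm s_0>0$, and changes sign under the reflection $s_0\mapsto-s_0$. The function $H$ extends to a Lipschitz function on $S^3$, with

$$|s_0|\,I\le H(s)\le I. \tag{2}$$

**Proposition 1** ([7, Theorem 3]) *No local minimum lies on one of the planes. Each cell contains at most one local minimum, and there are at most $\binom n3+n$ cells.*

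By (2), the local minima are exactly the zeros of the gradient off the planes, and all of them are nondegenerate.

### 3.2 The noise model

**Definition 1** A random rotation is *$\sigma$-regular* if it has a positive density $\rho$ with respect to Haar measure, and

$$|\log\rho(\mathtt R)-\log\rho(\mathtt S)|\le d_\angle(\mathtt R,\mathtt S)/\sigma\quad\text{for all }\mathtt R,\mathtt S.$$

*Laplace noise* of scale $\sigma$ has density proportional to $\exp(-d_\angle(\mathtt I,\cdot)/\sigma)$.

A fixed rotation multiplied by Laplace noise is $\sigma$-regular. So is a uniform rotation, and so is any mixture of $\sigma$-regular laws. Uniform outliers are therefore allowed.

We lift densities to even functions on $S^3$. They change by at most a factor $e^{2t/\sigma}$ over spherical distance $t$. We will often compare them along the *meridians* $t\mapsto(\sin t,a\cos t)$, in which coordinates the volume element is $\cos^2t\,dt\,da$.

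**Lemma 1** *If $s$ is $\sigma$-regular and $\sigma\le1$, then*

$$\operatorname{Cov}g(s)\gtrsim\mathbb E\big[g(s)g(s)^\top;\,|s_0|\le\sigma\big],\qquad \mathbb P(|s_0|\le t)\lesssim t/\sigma .$$

*Proof.* Condition on the pair consisting of $s$ and its reflection. If $|s_0|\le\sigma$, the two points have comparable probabilities and opposite values of $g$. This gives the first claim. On the band $|s_0|\le\sigma/2$ the density is comparable to its value at the equator on the same meridian. This gives the second claim for $t\le\sigma/2$, and it is trivial for larger $t$. □

## 4 The Worst Case

We show that, at a positive proportion of the vertices of the arrangement, certain opposite cells cannot both be occupied.

**Theorem 1** *There are absolute constants $c>0$ and $n_0$ such that every set of $n\ge n_0$ rotations has $N\le(1-c)\binom n3$.*

Nondegenerate minima persist under small changes of the data. We may therefore assume that any four of the $r_i$ are linearly independent. Put

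$$M=\frac1n\sum_i r_ir_i^\top,\qquad \|w\|_*=|M^{-1/2}w|\ge|w| .$$

Since $\sum_i\|r_i\|_*^2=4n$, at least half of the $r_i$ have $\|r_i\|_*^2\le8$. Fix a small absolute constant $\delta$. By the pigeonhole principle, there is a set $\mathcal C$ of at least $c\delta^4n$ of these points with $\|\cdot\|_*$-diameter at most $\delta$.

### 4.1 Opposite cells

Three points $r_1,r_2,r_3$ determine a vertex $v\in S^3$ orthogonal to them. Label the eight cells at $v$ by the signs $\eta_j$ of $\langle r_j,\cdot\rangle$, for $j=1,2,3$. Call $\eta$ *mixed* if its entries are not all equal.

**Lemma 2** *If $r_1,r_2,r_3\in\mathcal C$ and $\eta$ is mixed, then the cells $\eta$ and $-\eta$ do not both contain a local minimum.*

*Proof.* Suppose that they contain minima $u$ and $u'$, lifted to the spherical cells at $v$. The other $n-3$ inner products have the same signs at $u$ and $u'$. Below, $j$ ranges over $1,2,3$.

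*Quaternion distance.* A minimum $u$ is a positive multiple of $\sum_i\operatorname{sign}\langle r_i,u\rangle\, r_i$. Hence $hu-h'u'=2\sum_j\eta_jr_j$ for some $h,h'>0$. Let $\eta_1$ be the minority sign, and take the inner product with $\eta_1r_1$. The left side is positive. The right side is $2(1-\langle r_1,r_2\rangle-\langle r_1,r_3\rangle)$, which is negative for small $\delta$.

*Geodesic distance.* Let $\gamma:[0,\lambda]\to S^3$ be the unit-speed arc from $u$ to $u'$, where $0<\lambda<\pi$. Let $\Lambda$ be the span of $u$ and $u'$. Write $r_i=r_i^\Lambda+r_i^\perp$ and $\beta^2=n^{-1}\sum_i|r_i^\Lambda|^2$, so that $0<\beta\le1$.

A unit vector $y\in\Lambda$ has $y^\top My\le\beta^2$. Consequently $|r_j^\Lambda|^2\le8\beta^2$, and the three numbers $\langle r_j,y\rangle$ differ by at most $\delta\beta$. For $y=\gamma'(\lambda/2)$, which is a positive multiple of $u'-u$, these numbers have mixed signs. It follows that

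$$|\langle r_j,\gamma'(\lambda/2)\rangle|\le\delta\beta,\qquad |\langle r_j,u\rangle|+|\langle r_j,u'\rangle|=|\langle r_j,u-u'\rangle|\le2\delta\beta. \tag{3}$$

Identify the tangent spaces along $\gamma$ with $\mathbb R\oplus\Lambda^\perp$ by parallel transport, and let $e=(1,0)$ represent $\gamma'$. Let $F_0$ be the sum of the other $n-3$ terms of the cost. It is smooth along $\gamma$, with Hessian $0\le H_0(t)\le nI$. Put

$$w=\nabla F_0(u')-\nabla F_0(u)=\int_0^\lambda H_0(t)e\,dt .$$

By (1), the $i$th term contributes at least $\frac12(\langle r_i,\gamma\rangle^2+\langle r_i,\gamma'\rangle^2)=\frac12|r_i^\Lambda|^2$ to $e^\top H_0e$. This and the Cauchy–Schwarz inequality give

$$\langle w,e\rangle\ge\tfrac12\lambda(n-24)\beta^2,\qquad |w|^2\le\lambda n\langle w,e\rangle. \tag{4}$$

We can also compute $w$ from the three omitted terms, since $\nabla F$ vanishes at both ends. The gradient of the $j$th term at $u$ is

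$$-\eta_j\frac{\theta}{\sin\theta}\big(\langle r_j,\gamma'(0)\rangle,\,r_j^\perp\big),$$

where $\theta=\pi/2+O(\delta\beta)$ by (3). The same formula holds at $u'$, with $-\eta_j$ and $\gamma'(\lambda)$. Since $\gamma'(0)+\gamma'(\lambda)=2\cos(\lambda/2)\gamma'(\lambda/2)$, another use of (3) gives

$$w=-\pi\Big(0,\sum_j\eta_jr_j^\perp\Big)+O(\delta\beta). \tag{5}$$

In particular $\langle w,e\rangle\lesssim\delta\beta$. Then (4) yields $\lambda n\beta\lesssim\delta$ and $|w|\lesssim\delta$. As $\sum_j\eta_j=\pm1$ and the $r_j$ are within $\delta$ of each other, (5) shows that $|r_1^\perp|\lesssim\delta$.

We also have $|r_1^\Lambda|\lesssim\delta$. For $\lambda\le\pi/2$ this follows from (3), because the angle between $u$ and $\gamma'(\lambda/2)$ lies in $[\pi/2,3\pi/4]$. For $\lambda>\pi/2$ it follows from $\beta\lesssim\delta$. Thus $1=|r_1|\lesssim\delta$, which is false for small $\delta$. □

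### 4.2 Counting by a sweep

*Proof of theorem 1.* Choose a uniformly random oriented two-dimensional subspace $W\subset\mathbb R^4$. Let $\omega(u)$ be the polar angle of the projection of $u$ to $W$. Almost surely, the projective line $W^\perp$ meets $n$ cells and misses the closures of all others. Each of the other cells lifts to a cone whose projection to $W$ is a pointed cone. Hence $\omega$ attains its minimum on the closed cell at a *first* vertex, and its maximum at a *last* vertex.

At the vertex of $r_1,r_2,r_3$, write $\nabla\omega=\sum_j\alpha_jr_j$. Almost surely no $\alpha_j$ vanishes. This vertex can be first only for the cell $\eta=\operatorname{sign}\alpha$, and last only for the cell $-\eta$.

By symmetry, the direction of $\nabla\omega$ is uniform in the tangent space. For a triple in $\mathcal C$, the signs are mixed unless this direction is within $O(\delta)$ of $\pm r_1$. So for some $W$, at least half of the triples in $\mathcal C$ give mixed signs.

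Count each occupied cell that misses $W^\perp$ at its first and last vertices. A vertex is counted at most twice. By lemma 2, a mixed vertex from $\mathcal C$ is counted at most once. Therefore

$$2(N-n)\le2\binom n3-\frac12\binom{|\mathcal C|}3 ,$$

and the theorem follows from $|\mathcal C|\gtrsim n$. □

## 5 Noisy Measurements

For noisy data the improvement is much larger.

**Theorem 2** *There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$ and $(\log^2n)/n\le\sigma\le1$, any $n$ independent $\sigma$-regular rotations satisfy*

$$\mathbb E N\le C\,(n/\sigma)^{3/2}.$$

Regularity is preserved when $\sigma$ is decreased, so we may assume $\sigma\le1/100$. Put $m=n\sigma$. We will count minima in a ball $B$ of radius $\varepsilon\sigma$, where $\varepsilon$ is a small absolute constant, and then average over the centre. By left translation, take the centre to be $1$. Let $\rho_i$ be the density of $r_i$.

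The probabilistic input is the following lemma, proved in the appendix.

**Lemma 3** *Let $(X_i,Y_i)\in\mathbb R^3\times\mathbb R$ be independent pairs with $|X_i|,|Y_i|\le b$, $\mathbb EY_i=0$ and $\sum_i\mathbb EY_i^2\le b$. Put $S=\sum_iX_i$ and $A=I+\operatorname{Cov}S$. Then*

$$\mathbb E\big[e^{\sum_iY_i};\,|S|\le1\big]\le C_b\,(\det A)^{-1/2}\exp\big(-|A^{-1/2}\mathbb ES|\big).$$

### 5.1 Local coordinates

For $x\in\mathbb R^3$, let $e^x$ be the quaternion exponential, and put $T_xr=e^{x/2}re^{x/2}$. This is the rotation of $\mathbb R^4$ through the angle $|x|$ in the plane spanned by $1$ and $x$. It takes $1$ to $e^x$ and moves every point by at most $|x|$. In the frame given by $T_x$, the gradient of $F$ at $e^x$ is

$$G(x)=\sum_ig(T_x^{-1}r_i),\qquad\text{with mean }\bar G(x)=\mathbb EG(x).$$

At $x=0$ the derivative of $g(T_x^{-1}r)$ is $H(r)$. By the smoothness of $T_x$, and of $g$ on closed hemispheres,

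$$D_x\,g(T_x^{-1}r)=H(r)+O(|x|) \tag{6}$$

whenever $e^x$ is off the plane of $r$.

Define

$$k=\sum_i\mathbb P(|r_{i,0}|\le\sigma),\qquad K=\sum_i\mathbb E\big[g(r_i)g(r_i)^\top;\,|r_{i,0}|\le\sigma\big],$$

$$A=I+\operatorname{Cov}G(0),\qquad \ell=\sqrt{1+k}.$$

Then $\operatorname{tr}K\asymp k$, and $A\gtrsim I+K$ by lemma 1. For $|x|\le\sigma$, the variables $T_x^{-1}r_i$ and $r_i$ have comparable densities. Hence

$$I+\operatorname{Cov}G(x)\asymp A. \tag{7}$$

### 5.2 Near and far measurements

Independently for each $i$, declare $r_i$ to be *near* with probability $\chi(r_i)$, where

$$\chi(r)=\min\{1,\exp(4-4|r_0|/\sigma)\},$$

and *far* otherwise. Far points have $|r_0|>\sigma$, so their planes stay away from $B$.

Along a meridian, $\chi\lesssim e^{-8|t|/(\pi\sigma)}$, while $\rho_i$ grows by at most $e^{2|t|/\sigma}$. Since $8/\pi>2$, the expected number of near points is $O(k)$.

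Put $H_{\rm far}=\sum_{\rm far}H(r_i)$ and $\bar H=\mathbb EH_{\rm far}$. We claim that

$$mI\lesssim\bar H\le nI,\qquad \sum_i\mathbb EH(r_i)\lesssim\bar H. \tag{8}$$

Indeed, where $|t|\ge3\sigma$ we have $\chi\le1/2$ and $H\ge\sigma I$. Now slide the band $|t|<3\sigma$ along meridians onto the band $3\sigma\le|t|<6\sigma$. This changes the density and the volume element by bounded factors, and changes $H$ by $O(\sigma)$. So the region $|t|\ge3\sigma$ carries a fixed fraction of both the probability and the expectation of $H$. This proves (8).

Let $\mathcal E$ be the event that

$$\|(H_{\rm far}-\bar H)\bar H^{-1}\|\le\tfrac14\qquad\text{and}\qquad\sum_iH(r_i)\le C\bar H. \tag{9}$$

Each entry of $H_{\rm far}\bar H^{-1}$ is a sum of independent terms of size $O(1/m)$. Its variance is at most $\|\bar H^{-1}\|\lesssim1/m$, because $H^2\le H$. The numbers $\operatorname{tr}(\bar H^{-1}H(r_i))$ are nonnegative, have size $O(1/m)$, and have total mean $O(1)$. Bernstein's inequality therefore gives, for a suitable $C$,

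$$\mathbb P(\mathcal E^c)\lesssim e^{-cm}. \tag{10}$$

Let $G_{\rm far}$ be the part of $G$ due to the far points. By (6) and (8), if $\varepsilon$ is small, the first condition in (9) implies

$$\|(DG_{\rm far}(x)-\bar H)\bar H^{-1}\|\le\tfrac12\qquad\text{for }|x|<3\varepsilon\sigma .$$

Thus $G_{\rm far}$ is injective on this ball, and

$$|G_{\rm far}(x)-G_{\rm far}(x')|\le\tfrac32|\bar H(x-x')|,\qquad |\det DG_{\rm far}|\ge\tfrac18\det\bar H. \tag{11}$$

Similarly, the second condition implies that $\bar H^{-1/2}\,DG\,\bar H^{-1/2}$ is bounded off the planes. Hence

$$|\det DG|\lesssim\det\bar H. \tag{12}$$

### 5.3 The expected number of minima in a ball

Write $N(B)$ for the number of local minima in $B$. Put $P=\sigma\bar H$ and

$$\mathcal J=(\det A)^{-1/2}\int_{|y|<3\varepsilon}\exp\big(-c\,|A^{-1/2}\bar G(\sigma y)|\big)\,dy ,$$

where $c$ is a small absolute constant.

**Lemma 4** $\ \mathbb E[N(B);\mathcal E]\lesssim\det(P+\ell I)\,\mathcal J.$

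*Proof.* Put $Q=\bar H+(\ell/\sigma)I$. For $|x_0|\le2\varepsilon\sigma$, the ellipsoid $\mathcal D=\{x:|Q(x-x_0)|<\varepsilon\}$ lies in the ball $|x|<3\varepsilon\sigma$. We first count the zeros of $G$ in $\mathcal D$.

*Change of variables.* Fix the set $J$ of near indices, and fix far points satisfying the first condition in (9). The near points are to be integrated against $\prod_{i\in J}(\chi\rho_i)(r_i)$.

Let $\mathcal S$ be the open set of those $s\in(S^3)^J$, with no $s_i$ on the equator, for which

$$G_{\rm far}(x)+\sum_{i\in J}g(s_i)=0$$

has a solution $x\in\mathcal D$. By (11), the solution $x=X(s)$ is unique and smooth in $s$. Put $\Theta(s)=(T_{X(s)}s_i)_{i\in J}$. The preimages under $\Theta$ of a configuration $(r_i)_{i\in J}$ correspond bijectively to its local minima in $\mathcal D$.

Up to an isometry, $D\Theta=I+Z\,DX$, where $Z_iz=T_x^{-1}(\partial_zT_x)s_i$. Moreover,

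$$DX=-(DG_{\rm far})^{-1}\big(Dg(s_i)\big)_{i\in J},\qquad DG=DG_{\rm far}-\sum_{i\in J}Dg(s_i)Z_i .$$

The identity $\det(I+Z\,DX)=\det(I+DX\,Z)$ now gives

$$|\det D\Theta|=|\det DG|\,/\,|\det DG_{\rm far}|.$$

By (11) and (12), this is bounded whenever $\Theta(s)$ gives a configuration in $\mathcal E$. The area formula [6] shows that the integral of $N(\mathcal D)1_{\mathcal E}$ over the near points is at most

$$C\int_{\mathcal S}\sup_{x\in\mathcal D}L_s(x)\,ds,\qquad L_s(x)=\prod_{i\in J}(\chi\rho_i)(T_xs_i). \tag{13}$$

For empty $J$ this bound is immediate from injectivity.

*Removing the supremum.* On the unit ball of $\mathbb R^3$, Morrey's inequality [6] states that $\sup|h|^4\lesssim\int(|h|^4+|\nabla h|^4)$. Apply it to $L_s^{1/4}$ after mapping $\mathcal D$ onto the unit ball. Since $\|Q^{-1}\|\le\sigma/\ell$, we obtain

$$\sup_{\mathcal D}L_s\lesssim\frac1{|\mathcal D|}\int_{\mathcal D}L_s(x)\Big(1+\Big|\frac\sigma\ell\nabla\log L_s(x)\Big|^4\Big)dx .$$

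For $s\in\mathcal S$ and every $x\in\mathcal D$, (11) gives $|G_{\rm far}(x)+\sum_Jg(s_i)|\le3\varepsilon\le1$.

Insert these facts in (13). For each fixed $x$, make the volume-preserving substitution $r_i=T_xs_i$. Then integrate over the far points and sum over $J$. The result is

$$\mathbb E[N(\mathcal D);\mathcal E]\lesssim\frac1{|\mathcal D|}\int_{\mathcal D}\mathbb E\big[1+|Y(x)|^4;\,|G(x)|\le1\big]\,dx, \tag{14}$$

where $Y=\sum_iY_i$ and

$$Y_i(x)=\frac\sigma\ell\,1_{\{i\text{ near}\}}\,\nabla_y\log(\chi\rho_i)(T_yT_x^{-1}r_i)\Big|_{y=x}.$$

*Estimating the integrand.* The integral $\int(\chi\rho_i)(T_ys)\,ds$ does not depend on $y$, so $\mathbb EY_i=0$. The function $\log(\chi\rho_i)$ is $O(1/\sigma)$-Lipschitz, so $|Y_i|\lesssim1_{\{i\text{ near}\}}/\ell$. Hence $\sum_i\mathbb E|Y_i|^2\lesssim1$.

Bound $1+|Y|^4$ by a constant times the sum of the six exponentials $e^{\pm Y^{(j)}}$ of its coordinates. Lemma 3 and (7) then bound the integrand in (14) by

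$$C(\det A)^{-1/2}\exp\big(-c|A^{-1/2}\bar G(x)|\big).$$

Finally, $N(B)\le|\mathcal D|^{-1}\int_{|x_0|\le2\varepsilon\sigma}N(\mathcal D)\,dx_0$. Since $|\mathcal D|^{-1}\asymp\det Q$ and $\sigma^3\det Q=\det(P+\ell I)$, the lemma follows. □

The next lemma expresses an alternative. In each direction, either the gradient fluctuates substantially, or there are too few planes to stop its mean from increasing.

**Lemma 5** $\ \mathcal J\lesssim\min\{\ell^{-1},\ \det(I+P)^{-1/2}\}.$

*Proof.* The first bound follows from $\det A\gtrsim1+\operatorname{tr}K\gtrsim\ell^2$.

For the second, we differentiate $\bar G$. The function $r\mapsto g(T_x^{-1}r)$ has a jump of $-2f'(\pi/2)a$ at the point $r=T_xa$, for $a\in S^2$. The derivative of $\langle r,e^x\rangle$ with respect to $x$ at such a point is $a+O(|x|^2)$. Together with (6), this gives

$$D\bar G(x)=\sum_i\mathbb EH(r_i)+O(n|x|)-2f'(\pi/2)\sum_i\int_{S^2}a\big(a+O(|x|^2)\big)^\top\rho_i(T_xa)\,da .$$

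Comparison along meridians shows that $\sum_i\int aa^\top\rho_i(T_xa)\,da\lesssim K/\sigma$. The trace of this matrix is $O(n/\sigma)$. Both error terms are therefore $O(\varepsilon m)$ for $|x|<3\varepsilon\sigma$. By (8), for small $\varepsilon$ the symmetric part of the derivative of $y\mapsto\bar G(\sigma y)$ is at least

$$\tfrac12P-CK\ \ge\ \tfrac12(I+P)-C_1A ,$$

where $C_1\ge1$ is an absolute constant.

Substitute $w=A^{1/2}y$, and put

$$\Gamma(w)=A^{-1/2}\bar G(\sigma A^{-1/2}w),\qquad \tilde P=A^{-1/2}(I+P)A^{-1/2}.$$

Then $\mathcal J=(\det A)^{-1}\int e^{-c|\Gamma(w)|}dw$, taken over the ellipsoid $|A^{-1/2}w|<3\varepsilon$. The symmetric part of $D\Gamma$ is at least $\frac12\tilde P-C_1I$.

Let $V$ be spanned by the eigenvectors of $\tilde P$ with eigenvalue at least $4C_1$. Let $\Delta$ be the product of these eigenvalues, with $\Delta=1$ if there are none. On each slice of the ellipsoid parallel to $V$, the $V$-component of $\Gamma$ is strictly monotone, hence injective. Its Jacobian is at least $\Delta/64$, because a matrix with positive definite symmetric part has determinant at least that of its symmetric part. The integral over each slice is thus $O(1/\Delta)$.

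Since $A\ge I$, the projection of the ellipsoid to $V^\perp$ has volume $O((\det A)^{1/2})$. Hence $\mathcal J\lesssim(\det A)^{-1/2}/\Delta$. Finally, $\Delta\ge1$ and $\Delta\gtrsim\det\tilde P$, so

$$\Delta\gtrsim(\det\tilde P)^{1/2}=\big(\det(I+P)/\det A\big)^{1/2}.$$

This gives the second bound. □

*Proof of theorem 2.* The eigenvalues of $P$ are at most $m$. Expand $\det(P+\ell I)$ in powers of $\ell$. Use the first bound of lemma 5 on the term $\ell^3$, and the second bound on the other terms. Lemma 4 gives

$$\mathbb E[N(B);\mathcal E]\lesssim m^{3/2}+m\ell+m^{1/2}\ell^2+\ell^2\lesssim m^{1/2}(m+k).$$

By proposition 1 and (10), the complement of $\mathcal E$ contributes $O(n^3e^{-cm})$. This is $O(1)$ because $m\ge\log^2n$.

Now choose the centre of $B$ uniformly. The average of $k$ is $O(n\sigma)=O(m)$, and each local minimum lies in $B$ with probability $\asymp\sigma^3$. Therefore $\mathbb EN\lesssim\sigma^{-3}m^{3/2}=(n/\sigma)^{3/2}$. □

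### 5.4 Gaussian noise

**Corollary 1** *Let $n$ be sufficiently large and $4(\log n)^{5/2}/n\le\sigma\le1$. Multiply $n$ arbitrary fixed rotations by independent noise with density proportional to $\exp(-d_\angle(\mathtt I,\cdot)^2/2\sigma^2)$. Then $\mathbb EN\lesssim(n/\sigma)^{3/2}(\log n)^{3/4}$.*

*Proof.* Put $\tau=4\sqrt{\log n}$. Beyond the angle $\tau\sigma$, replace the quadratic exponent by its tangent line, as in [5]. The resulting law is $(\sigma/\tau)$-regular. Both laws have mass $O(\tau n^{-8})$ beyond that angle, and they are proportional below it. The joint laws of the data thus differ by $O(n^{-6})$ in total variation. Apply theorem 2 to the modified data, and use $N\lesssim n^3$ for the difference. □

## 6 Configurations with Many Minima

We now show that theorem 2 is sharp over its whole range.

**Theorem 3** *There are absolute constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $(\log^2n)/n\le\sigma\le1$, there are $n$ fixed rotations which, after multiplication by independent Laplace noise of scale $\sigma$, satisfy $\mathbb EN\ge c(n/\sigma)^{3/2}$.*

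Taking $\sigma=(\log^2n)/n$, and an outcome with at least the expected number of minima, gives a deterministic consequence.

**Corollary 2** *For every $n\ge n_0$, some set of $n$ rotations has at least $cn^3/\log^3n$ local minima.*

The idea is to make the expected cost almost constant on a fixed ball while keeping the variance of the gradient small. For small $\sigma$, this is achieved by rotations about only $O(\log^2n)$ axes.

### 6.1 The construction

Again put $m=n\sigma$. Let $\xi_1,\dots,\xi_n$ be independent copies of the Laplace noise $\xi$. From its density,

$$\mathbb E\theta(\xi)\lesssim\sigma,\qquad \mathbb P(\theta(\xi)\le\sigma/2)\gtrsim1,\qquad \mathbb P(\theta(\xi)>t)\lesssim e^{-t/\sigma}.$$

We first allow the centres $b_i$ to be random, independent of each other and of the noise. The data $r_i=b_i\xi_i$ are then independent and $\sigma$-regular. In this section write $G(u)=\sum_ig(u^{-1}r_i)$, the gradient of $F$ in the left-invariant frame.

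**Lemma 6** *There are a ball $U$ of absolute radius, and laws for the $b_i$, such that for every $u\in U$:*

1. $|\mathbb EG(u)|\lesssim1$;
2. $\operatorname{Cov}G(u)\asymp mI$;
3. $\sum_i\mathbb P(|\langle r_i,u\rangle|\le t)\lesssim nt$ *for all $t\ge1/n$.*

*Proof.* Let $U$ have centre $1$ and a small radius $\delta$. Let $\mu$ denote the average of the laws of the $b_i$.

*The case $\sigma\le n^{-1/3}$.* Put $L=\lceil\log_2n\rceil$. Polynomials of degree at most $L$ on $S^2$ form a space of dimension $(L+1)^2$. By Carathéodory's theorem, there are at most $(L+1)^2$ points $a_j\in S^2$, with positive weights $w_j$ of sum one, that reproduce the spherical average of every such polynomial.

For $a\in S^2$, let $\mu_a$ be the measure $(2/\pi)\sin^2t\,dt$ on the curve $(\cos t,a\sin t)$, $0\le t\le\pi$. The spherical average of the $\mu_a$ is Haar measure. Put $\mu=\sum_jw_j\mu_{a_j}$. List these curves one after another, cut the list into $n$ consecutive pieces of mass $1/n$, and draw $b_i$ from the $i$th piece.

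The cost of $\mu$ at $v=(v_0,v')$ near $1$ is

$$\Phi(v)=\sum_jw_j\Psi(v_0,\langle a_j,v'\rangle).$$

Here, with $(p,q)=\varrho(\cos\alpha,\sin\alpha)$,

$$\Psi(p,q)=\frac2\pi\int_{-\pi/2}^{\pi/2}f\big(\arccos(\varrho\cos t)\big)\sin^2(t+\alpha)\,dt .$$

For both choices of $f$, the function $f(\arccos y)$ is holomorphic near $[0,1]$. So $\Psi$ is holomorphic near $(1,0)$.

Truncate its power series in $q$ at degree $L$. On a small fixed neighbourhood, the remainder and its first derivatives are $O(2^{-L})$. The truncated part is a polynomial in $a$, so the weights $w_j$ average it exactly. The cost of Haar measure is constant. Hence $|\nabla\Phi|\lesssim2^{-L}\le1/n$ within distance $2\delta$ of $\pm1$, if $\delta$ is small.

The expected cost is $n\,\mathbb E\Phi(u\xi^{-1})$. The function $\Phi$ is $O(1)$-Lipschitz everywhere, and $\mathbb P(\theta(\xi)>\delta)\lesssim1/n$. This proves part 1.

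If $|v_0|\ge1/2$, every curve crosses the plane of $v$ once, with transversality bounded below. Therefore

$$\mu\{b:|\langle b,v\rangle|\le t\}\lesssim t. \tag{15}$$

Taking $v=u\xi^{-1}$ and using the same tail bound proves part 3.

For the upper bound in part 2, consider the centres first. The function $g(u^{-1}\cdot)$ is bounded and has total variation $O(L^2)$ along the list of curves. The sum of its squared oscillations on the pieces is thus $O(L^2)=O(m)$. As for the noise,

$$|g(u^{-1}b\xi)-g(u^{-1}b)|^2\lesssim\theta(\xi)+1_{\{|\langle b,u\rangle|\le\theta(\xi)\}} . \tag{16}$$

By (15), the expectations of these terms sum to $O(m)$. So $\operatorname{Cov}G(u)\lesssim mI$.

For the lower bound, consider the event that $|\langle b,u\rangle|\le\sigma/2$ and $\theta(\xi)\le\sigma/2$. It has probability $\asymp\sigma$ under each $\mu_{a_j}$. On it, $|\langle b\xi,u\rangle|\le\sigma$ and

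$$g(u^{-1}b\xi)=\pm f'(\pi/2)a_j+O(\delta+\sigma).$$

Since $\sum_jw_ja_ja_j^\top=I/3$, lemma 1 gives $\operatorname{Cov}G(u)\gtrsim mI$ for small $\delta$.

*The case $\sigma>n^{-1/3}$.* The sphere $S^3$ has a partition into $n$ sets of equal volume and diameter $O(n^{-1/3})$ [10]. Draw $b_i$ uniformly from the $i$th set. Then $\mu$ is Haar measure, so (15) and parts 1 and 3 are immediate. The lower bound in part 2 follows from lemma 1 and rotational symmetry.

Only $O(n^{2/3})$ of the sets meet the plane of $u$. On each of the others, $g(u^{-1}\cdot)$ oscillates by $O(n^{-1/3})$. The centres thus contribute variance $O(n^{2/3})=O(m)$, and (16) handles the noise as before. □

### 6.2 From small gradients to minima

The following form of the local limit theorem is proved in the appendix.

**Lemma 7** *There is an absolute constant $b$ with the following property. Let $S$ be a sum of independent vectors in $\mathbb R^3$ of norm at most $2$. Suppose that $\kappa^{-1}mI\le\operatorname{Cov}S\le\kappa mI$ and $|\mathbb ES|\le m^{1/4}$. Then $\mathbb P(|S|\le b)\ge c_\kappa m^{-3/2}$ once $m$ is large enough in terms of $\kappa$.*

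*Proof of theorem 3.* Fix $u\in U$ and a large absolute constant $\tau$. Let $\mathcal A$ be the event that $|\langle r_i,u\rangle|>\tau/n$ for every $i$. The individual failure probabilities are $O(\tau/m)$ by lemma 1, and their sum is $O(\tau)$ by lemma 6. Hence $\mathbb P(\mathcal A)\ge e^{-C\tau}$.

Conditioning on $\mathcal A$ preserves independence. It changes the mean and covariance of $G(u)$ by $O(\tau)$. Lemmas 6 and 7 therefore give

$$\mathbb P\big(\mathcal A,\ |G(u)|\le b\big)\gtrsim e^{-C\tau}m^{-3/2}.$$

By part 3 of lemma 6, $\sum_i\mathbb E|\langle r_i,u\rangle|\gtrsim n$. Hoeffding's inequality shows that $\sum_i|\langle r_i,u\rangle|\ge c_1n$ except with probability $e^{-cn}$, where $c_1$ does not depend on $\tau$. This exception is negligible compared with $m^{-3/2}$.

Suppose all three events hold. The closed ball of radius $\tau/n$ about $u$ then meets no plane. By (2), the Hessian of $F$ on it is at least $\frac12c_1nI$. On its boundary,

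$$F-F(u)\ge-\frac{b\tau}n+\frac{c_1\tau^2}{4n},$$

which is positive if $\tau>4b/c_1$. So the ball contains a local minimum.

Every $u\in U$ is thus within $\tau/n$ of a local minimum with probability $\gtrsim m^{-3/2}$. Each minimum accounts for a volume $O(n^{-3})$ of such points. Integration over $U$ gives

$$\mathbb EN\gtrsim n^3m^{-3/2}=(n/\sigma)^{3/2}.$$

Finally, fix values of the $b_i$ for which the expectation over the noise is at least this average. □

## 7 Summary

For both $L_2$ costs and large $n$, the largest expected number of local minima of independent $\sigma$-regular data has order exactly $(n/\sigma)^{3/2}$ when $(\log^2n)/n\le\sigma\le1$. For arbitrary data the exponent is $3$, and the leading coefficient is strictly below the value $1/6$ given by [7]. We have not closed the gap of order $\log^3n$ between theorem 1 and corollary 2.

## Appendix – Two Probability Lemmas

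Let $X$ be a vector with $|X|\le b$, and let $X'$ be an independent copy. For $|t|\le1/(2b)$,

$$|\mathbb Ee^{i\langle t,X\rangle}|^2=\mathbb E\cos\langle t,X-X'\rangle\le1-c\,t^\top(\operatorname{Cov}X)\,t .$$

A sum $S$ of independent vectors of this kind therefore satisfies

$$|\mathbb Ee^{i\langle t,S\rangle}|\le\exp\big(-c\,t^\top(\operatorname{Cov}S)\,t\big)\qquad\text{for }|t|\le1/(2b). \tag{17}$$

*Proof of lemma 3.* Constants here may depend on $b$. Esseen's concentration inequality [14, Chapter 7] states that

$$\mathbb P(|S|\le1)\le C_{t_0}\int_{|t|\le t_0}|\mathbb Ee^{i\langle t,S\rangle}|\,dt\qquad\text{for any }t_0>0.$$

With (17), it gives

$$\mathbb P(|S|\le1)\lesssim\det(I+\operatorname{Cov}S)^{-1/2}. \tag{18}$$

Choose $z$ with $z^\top Az\le1$ and $\langle z,\mathbb ES\rangle=-|A^{-1/2}\mathbb ES|$. Then $|z|\le1$. The variables $Z_i=Y_i+\langle z,X_i-\mathbb EX_i\rangle$ are independent, centred and bounded, with total variance $O(1)$. Hence $\mathbb Ee^{\sum_iZ_i}\lesssim1$.

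Reweight the law of the $i$th pair by $e^{Z_i}/\mathbb Ee^{Z_i}$, and call the new product law $\tilde{\mathbb P}$. Each weight is bounded above and below, so the covariance of $S$ changes by at most a constant factor. On the event $|S|\le1$ we have $\sum_iY_i\le\sum_iZ_i+\langle z,\mathbb ES\rangle+1$. Thus

$$\mathbb E\big[e^{\sum_iY_i};\,|S|\le1\big]\lesssim e^{\langle z,\mathbb ES\rangle}\,\tilde{\mathbb P}(|S|\le1).$$

Applying (18) under $\tilde{\mathbb P}$ completes the proof. □

*Proof of lemma 7.* Take a nonzero real Schwartz function $\zeta$ whose Fourier transform is supported in $|t|\le1/8$. Choose $b$ so large that

$$\psi(y)=(1-|y|^2/b^2)\,\zeta(y)^2$$

has positive integral. Then $\hat\psi$ is supported in $|t|\le1/4$, and $\psi\le C\,1_{\{|y|\le b\}}$. Fourier inversion gives

$$m^{3/2}\,\mathbb E\psi(S)=(2\pi)^{-3}\int\hat\psi(t/\sqrt m)\,\mathbb Ee^{i\langle t,S\rangle/\sqrt m}\,dt .$$

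By (17), the integrand is dominated by $Ce^{-c|t|^2/\kappa}$. Put $\Sigma=\operatorname{Cov}S/m$. Taylor expansion of each factor shows that, for bounded $t$,

$$\mathbb Ee^{i\langle t,S\rangle/\sqrt m}=e^{-t^\top\Sigma t/2}+O_\kappa(m^{-1/4}).$$

Therefore

$$m^{3/2}\,\mathbb E\psi(S)=(2\pi)^{-3/2}(\det\Sigma)^{-1/2}\int\psi+o(1),$$

uniformly under the hypotheses. Since $\Sigma\le\kappa I$, the lemma follows. □
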